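# Sharp Missing-Rate Thresholds for Joint Topology Identification and Signal Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector autoregressive (VAR) topologies are often learned from incomplete time series by minimizing the model residual over the coefficients and the missing samples together. This paper asks how well such a criterion can fit pure noise. Let $P$ be the model order, $\rho$ the observation probability, and $s=P(1-\rho)/\rho$. Relative to the true (empty) topology, the infimum of the expected residual over all models and network sizes is exactly $1$ for $s\le 1/2$, $4s(1-s)$ for $1/2\le s\le1$, and $0$ for $s\ge1$. Consequently, the global minimizer is consistent on white noise, for all network sizes and sparsity weights, if and only if the missing rate is at most $1/(2P+1)$. From the rate $1/(P+1)$ on, a single stable model of bounded degree, chosen before seeing any data, fits every process with bounded spectrum on a large network almost perfectly. The lower bound rests on a nonnegative expansion of the characteristic polynomial of the VAR precision matrix.

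## I. Introduction

When time series have gaps, their causality graph and their missing values are each useful for estimating the other. This suggests minimizing one least-squares (LS) criterion over both. The approach is classical in audio interpolation [1] and common in graph learning [2]. Ioannidis, Shen and Giannakis [3] developed it for structural VAR models. Zaman, Lopez-Ramos and Beferull-Lozano [4] state it for order-$P$ VAR models and derive their online algorithms as tractable approximations of it.

The guarantees for these VAR criteria concern optimization: convergence to stationary points [3] and dynamic regret [4]. Identification is left open in [4]. The identifiability conditions in [3] and the error bounds for joint estimation in [5] are for memoryless models. Statistical guarantees for VAR models with missing data, from [6], [7] to the recent [8], apply to bias-corrected estimators that do not optimize over the missing values.

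This paper asks whether the joint criterion can prefer a fictitious graph to the empty one on data with no structure at all. Counting unknowns suggests no danger. With $N$ series and $T$ instants there are $NT$ residuals, but only about $(1-\rho)NT$ missing values and $N^2P$ coefficients.

The closest earlier work concerns bias. Little and Rubin [9] pointed out that treating missing values as parameters is generally inconsistent, and corrected iterations for autoregressions appear in [10], [11]. To our knowledge, the following have not been determined before:

- the global minimum of the criterion;
- a range of missing rates in which it invents no edges, whatever the network size;
- the rate beyond which its error is no longer a bounded bias, but can be arbitrarily large.

The contributions are:

**C1.** A family of spurious topologies that read future samples out of the imputed values (Theorem 1).

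**C2.** A matching lower bound for every network size, horizon, and time-varying model (Theorem 2).

**C3.** A sharp threshold, $1/(2P+1)$, for consistency of the global minimizer on white noise, and its failure on general stationary data from $1/(P+1)$ on (Theorem 3).

**C4.** A sharp threshold for the data-fidelity weight when no sample is missing (Corollary 1).

Sec. II sets up the problem, Sec. III constructs the spurious topologies, Sec. IV proves their optimality and draws the consequences, and Sec. V concludes. Lemmas 3–5 are proved in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the positive semidefinite order. Also $[n]=\{1,\dots,n\}$ and $[\cdot]_+=\max(\cdot,0)$. For a matrix $X$, $X_{\mathcal J}$ keeps the columns in $\mathcal J$, and $\operatorname{vol}^2X=\det X^\top X$. An empty determinant equals one.

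## II. Model and Problem Formulation

Let $y[t]\in\mathbb R^N$, $t\in[T]$, be the data, including any observation noise. The masks $m[t]\in\{0,1\}^N$ have i.i.d. entries with mean $\rho\in(0,1)$ and are independent of the data. Fix $P\ge1$ and put
$$q=1-\rho,\qquad s=Pq/\rho,\qquad d=NT .$$
The joint criterion of [4, Sec. II] is
$$
\begin{aligned}
&\frac12\sum_t\Big\|x[t]-\sum_{p=1}^PA_p^{(t)}x[t-p]\Big\|^2+\sum_t\frac{\nu}{2|\mathcal M_t|}\big\|m[t]\odot(y[t]-x[t])\big\|^2\\
&\qquad+\sum_t\Omega(A^{(t)})+\beta\sum_t\|A^{(t)}-A^{(t-1)}\|_F^2 .
\end{aligned}\tag{1}
$$
It is minimized over the signal $x$ and the coefficients $A^{(t)}=[A_1^{(t)},\dots,A_P^{(t)}]$. Here $\mathcal M_t$ is the set of nodes observed at $t$, and $\Omega(A)=\lambda\sum_{n\ne n'}\|a_{n,n'}\|$, where $a_{n,n'}$ collects the $(n,n')$ entries of the $P$ lags. We set $x[t]=0$ for $t\le0$.

After stacking, the first term is $\frac12\|Lx\|^2$. The $d\times d$ matrix $L$ is block lower triangular, has identity diagonal blocks, and vanishes below its $P$-th block subdiagonal. Such matrices are called *admissible*. We write $L_T(A)$ when $A^{(t)}\equiv A$.

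Except in Corollary 1 we take $\nu=\infty$, so that only missing values can be altered. Let $\mathcal O\subseteq[d]$ be the observed set, and let $\Pi$ be the orthogonal projector onto the complement of the span of the columns of $L$ indexed by missing entries. The residual per entry is
$$J(L)=\frac1d\min_{x:\,x_{\mathcal O}=y_{\mathcal O}}\|Lx\|^2=\frac1d\|\Pi Ly\|^2 .$$
Its mean on *white noise*, meaning $\mathbb E[yy^\top]=I$, is
$$F(L)=\frac1d\,\mathbb E\|\Pi L\|_F^2 .$$
If $\sigma_-^2I\preceq\mathbb E[yy^\top]\preceq\sigma_+^2I$, then
$$\sigma_-^2F(L)\le\mathbb EJ(L)\le\sigma_+^2F(L).\tag{2}$$

The true model for white noise is $L=I$, and $F(I)=\rho$. The problem is to find the infimum of $F$ over all admissible matrices of all sizes. Theorems 1 and 2 show that it equals
$$
F^\star=\begin{cases}
\rho, & q\le \frac1{2P+1},\\[2pt]
4\rho\, s(1-s), & \frac1{2P+1}\le q\le\frac1{P+1},\\[2pt]
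0, & q\ge\frac1{P+1}.
\end{cases}\tag{3}
$$
The two breakpoints correspond to $s=1/2$ and $s=1$.

## III. Deriving a Spurious Topology

### A. Storing future samples in the imputed values

Let $U_0,\dots,U_P\in\mathbb R^{N\times b}$ have jointly orthonormal columns. For $R>1$ define
$$H=\sum_{p=1}^PU_pU_{p-1}^\top,\qquad Z=I-\sum_{p=0}^PU_pU_p^\top,\qquad A_p=-R^pH^p.\tag{4}$$
Since $H^{P+1}=0$, we have $I-\sum_pA_pz^p=(I-RzH)^{-1}$. This has determinant one, so the model is stable. The signal $x=L^{-1}w$ with residual $w$ is $x[t]=w[t]-RHw[t-1]$.

Take $t>P$ and $v$ with $U_0^\top v=0$. Consider the residual whose only nonzero samples are
$$w[t]=Zv,\qquad w[t-p]=-R^{-p}(H^\top)^pv,\quad p\in[P].\tag{5}$$
Using $HZ=0$, $I-HH^\top=Z+U_0U_0^\top$ and $(I-HH^\top)(H^\top)^p=U_0U_p^\top$, the only nonzero samples of $L^{-1}w$ are
$$x[t]=v,\qquad x[t-p]=-R^{-p}U_0U_p^\top v,\quad p\in[P].\tag{6}$$

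For large $R$, the components of $v$ along $U_1,\dots,U_P$ thus cost almost nothing. They are written at small amplitudes into the $U_0$ component of earlier samples, where the model reads them. Each dimension of $U_0$ carries $P$ numbers, at the scales $R^{-1},\dots,R^{-P}$. Hiding of information at small amplitude has also been observed in neural image translation [12].

### B. Controlling the storage space with missing entries

The model is fixed, while the missing positions are random. A generic $U_0$ lets the imputer control $U_0^\top x[t]$ with whichever entries are missing. When $s<1$ there is too little storage for all nodes, so one group of nodes will supply storage to another.

Assume $s>1/2$ and fix a rational $r\in(\frac12,\min\{s,1\})$. Put $q_r=r/(P+r)$, which is less than $q=s/(P+s)$. Split the nodes into two groups, with sizes and storage dimensions
$$N_1=2(1-r)N,\quad N_2=(2r-1)N,\quad b_1=q_r\Big(1-\frac1{2r}\Big)N_1,\quad b_2=q_rN_2 .$$
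Here $N$ ranges over the values that make these integers. With $b=b_1+b_2$, one has $b=N_2/(P+r)$ and hence $N_2-b_2=Pb$.

Let $G_i\in\mathbb R^{N_i\times b_i}$ have i.i.d. standard Gaussian entries. Let $U_0$ be an orthonormal basis of the range of $G=\operatorname{diag}(G_1,G_2)$. Let $[U_1,\dots,U_P]$ be an orthonormal basis of the vectors supported on group 2 and orthogonal to $U_0$. Then, whenever $U_0^\top v=0$, the vector $Zv$ is the part of $v$ in group 1.

**Lemma 1.** *There are a constant $C=C(q,r,P)$ and an event "$t$ is good", determined by $(G,m[t])$ and with probability tending to one as $N\to\infty$, such that the following holds. On this event there is a linear map $K_t$ that completes the observed entries at time $t$ to a vector of $\mathbb R^N$, with $U_0^\top K_t=0$ and $\|K_t\|\le C$. Moreover,*
$$\limsup_{N\to\infty}\frac1N\,\mathbb E\big[\mathbb 1\{t\text{ good}\}\,\|ZK_t\|_F^2\big]\le4\rho\,r(1-r).$$

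*Proof.* We use two facts about an $n\times k$ standard Gaussian matrix $X$ with $n\ge k+2$. Its singular values lie within $\sqrt k+\tau$ of $\sqrt n$ with probability at least $1-2e^{-\tau^2/2}$ [13, Thm. II.13]. Also, $\mathbb E(X^\top X)^{-1}=I/(n-k-1)$ [14, Ch. 3].

In group $i$, let $\mu_i$ be the number of missing entries, and let $G_o$ and $G_m$ be the observed and missing rows of $G_i$. Given the observed values $y_o$, impute
$$-G_m(G_m^\top G_m)^{-1}G_o^\top y_o .$$
The completed vector is orthogonal to the range of $G_i$. Call $t$ good if, in both groups,
$$|\mu_i-qN_i|\le N^{2/3},\qquad \sigma_{\min}(G_m)\ge\sqrt{\mu_i}-\sqrt{b_i}-N^{1/4},\qquad\|G_i\|\le3\sqrt N .$$
This has probability tending to one. Since $b_i\le q_rN_i$ and $q_r<q$, it makes $\sigma_{\min}(G_m)$ of order $\sqrt N$, which bounds $\|K_t\|$ for large $N$.

With the matrices of group 1,
$$\|ZK_t\|_F^2=N_1-\mu_1+\operatorname{tr}\big[(G_m^\top G_m)^{-1}G_o^\top G_o\big].$$
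Given a mask that satisfies the first condition, its mean is $(N_1-\mu_1)(\mu_1-1)/(\mu_1-b_1-1)$. Divided by $N$, this tends uniformly to $2\rho(1-r)/(1-b_1/(qN_1))$. Finally, $b_1/(qN_1)\le1-1/(2r)$. ∎

**Theorem 1.** *For every $\varepsilon>0$ there are $N_0$ and $C_0$, depending only on $\varepsilon,\rho,P$, with the following property. For each $N\ge N_0$ there is a stable time-invariant model $A$, with in-degrees and coefficient magnitudes at most $C_0$, such that*
$$\limsup_{T\to\infty}F(L_T(A))\le F^\star+\varepsilon .$$

*Proof.* For $s\le1/2$ take $A=0$. Otherwise use (4) with $R>C+1$, and condition on $G$ and the masks.

Define a linear map $\Phi:\mathbb R^{\mathcal O}\to\mathbb R^d$ by its action on observations supported at a single instant $t$. If $t>P$ and $t$ is good, complete them to $v$ by $K_t$ and return (5). Otherwise, fill the other entries with zeros and apply $L$.

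By (6), the rows of $L^{-1}\Phi$ indexed by $\mathcal O$ form a matrix $I+E$. Here $E$ is supported on the first $P$ block superdiagonals, and the $p$-th has norm at most $CR^{-p}$. Hence $\|E\|\le C/(R-1)<1$. The signal
$$x=L^{-1}\Phi(I+E)^{-1}y_{\mathcal O}$$
agrees with $y$ on $\mathcal O$. Therefore $\|\Pi Ly\|\le\|\Phi(I+E)^{-1}y_{\mathcal O}\|$ for all $y$, and
$$\|\Pi L\|_F\le\frac{\|\Phi\|_F}{1-C/(R-1)} .$$

By (5), a good instant $t>P$ contributes at most $\|ZK_t\|_F^2+NC^2/(R^2-1)$ to $\|\Phi\|_F^2$. Any other instant contributes at most $NB_R$, where $B_R=\sum_{p=0}^PR^{2p}$. Averaging over the masks gives
$$
\limsup_{T\to\infty}F\le\frac{\frac1N\mathbb E\big[\mathbb 1\{t\text{ good}\}\|ZK_t\|_F^2\,\big|\,G\big]+\frac{C^2}{R^2-1}+B_R\Pr(t\text{ not good}\mid G)}{\big(1-C/(R-1)\big)^2}.
$$
Choose $r$ close to $\min\{s,1\}$, then $R$ large, then $N$ large. By Lemma 1, the mean over $G$ of the right side is then at most $F^\star+\varepsilon/2$. Fix a $G$ that does at least as well as the mean.

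For a larger network, use disjoint copies of this model and give the leftover nodes zero coefficients. Then $F$ is the size-weighted average over the components, and the fraction of leftover nodes tends to zero. ∎

**Remark 1.** These models incur no variation penalty in (1), and their sparsity penalty is at most $\lambda C_0^2\sqrt P$ per node and instant. A finite $\nu$ can only lower their cost. When $s\ge1$, (2) shows that the same model has asymptotic mean residual at most $\varepsilon\sigma_+^2$ on *every* process with $\mathbb E[yy^\top]\preceq\sigma_+^2I$.

**Remark 2.** The construction needs imputations that depend on later samples. On i.i.d. standardized data, a prediction computed from the past has mean squared error at least one at each observed entry. The algorithms of [4] never revise past imputations, so this mechanism is not available to them, although it is available to the batch criterion they approximate.

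## IV. Performance Analysis

We first show that no model improves on Theorem 1, and then turn to the minimizers. Throughout, $L$ is admissible, $S=LL^\top$ has eigenvalues $\xi_1,\dots,\xi_d$, and $W=I-\mathbb E\Pi$.

Since $L$ is invertible, $I-\Pi$ has rank $d-|\mathcal O|$, so $\operatorname{tr}W=qd$. Also $W\succ0$, because a null vector of $W$ is orthogonal to every column of $L$.

The first lemma deals with the random mask. It is a leave-one-out argument, related to those used for random-design LS [15] and for expected residual projectors [16].

**Lemma 2.** $\;d\,F(L)\ge\dfrac q\rho\operatorname{tr}\big[S\,(I-W)^2W^{-1}\big]$.

*Proof.* Let $l_i$ be the $i$-th column of $L$. Let $\Pi^1$ and $\Pi^0$ be the means of $\Pi$ given that entry $i$ is observed and missing, respectively, and put $\Gamma=\Pi^1-\Pi^0$.

Observing an entry enlarges the range of $\Pi$, so $\Gamma\succeq0$. Also $q\Gamma=\Pi^1-\mathbb E\Pi\preceq W$. These two facts give $q\,\Gamma W^{-1}\Gamma\preceq\Gamma$. Since $\Pi^0l_i=0$, we have $(I-W)l_i=\rho\Gamma l_i$. Hence
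$$l_i^\top(I-W)W^{-1}(I-W)l_i\le\frac{\rho^2}q\,l_i^\top\Gamma l_i=\frac\rho q\,l_i^\top(\mathbb E\Pi)\,l_i .$$
Summing over $i$ proves the claim. ∎

The next lemma captures what causality and finite memory impose on the spectrum.

**Lemma 3.** *There are finitely many coefficients $c_{jk}\ge0$ such that, for all $a$,*
$$\det\big((1-a)I+aL^\top L\big)=\sum_{j\ge0}\ \sum_{k=0}^{Pj}c_{jk}\,a^j(1-a)^k .$$

*Proof.* See Appendix A.

With $a=1/(1+z)$, this reads
$$D(z):=\prod_{i=1}^d\frac{\xi_i+z}{1+z}=\sum_{k\le Pj}c_{jk}\frac{z^k}{(1+z)^{j+k}} .\tag{7}$$

**Lemma 4.** *Let $\omega\ge2P+1$, $c=\omega^2-1$ and $\chi(\xi)=\sqrt{\xi(\xi+c)}-\xi$. Then*
$$\Delta(L):=\frac1d\sum_i\chi(\xi_i)-\chi(1)\ \ge\ 0 .$$
*If $\Delta\to0$ along a sequence of admissible matrices with $\|L\|_F^2/d$ bounded, then the empirical distribution of the $\xi_i$ converges weakly to the point mass at $1$.*

*Proof.* See Appendix B.

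**Theorem 2.** *(a) For all $N$, $T$ and admissible $L$, $F(L)\ge F^\star$.*

*(b) Suppose that $F\to F^\star$ along a sequence of admissible matrices, of any sizes, with $\|L\|_F^2/d$ bounded. Then $s\le1/2$, and the empirical distribution of the $\xi_i$ converges weakly to the point mass at $1$.*

*Proof.* Take $\omega=\max\{1/q,\,2P+1\}$. Expanding $\|W^{-1/2}S^{1/2}-W^{1/2}(S+cI)^{1/2}\|_F^2\ge0$ yields
$$\operatorname{tr}(SW^{-1})+\operatorname{tr}\big((S+cI)W\big)\ge2\sum_i\sqrt{\xi_i(\xi_i+c)} .$$
Subtracting $2\operatorname{tr}S+c\operatorname{tr}W$ from both sides gives
$$\operatorname{tr}\big[S(I-W)^2W^{-1}\big]\ge2\sum_i\chi(\xi_i)-cqd .$$
Since $\chi(1)=\omega-1$, Lemma 2 implies
$$F(L)\ge\frac q\rho\big[2(\omega-1)-(\omega^2-1)q\big]+\frac{2q}\rho\,\Delta(L).\tag{8}$$
If $s\le1/2$, then $\omega=1/q$ and the first term is $\rho$. Otherwise $\omega=2P+1$ and it is $4\rho s(1-s)$. Lemma 4 and $F\ge0$ prove (a).

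For (b), first let $s\le1$. Then (8) forces $\Delta\to0$, and Lemma 4 gives the convergence of the spectrum. Since $0\preceq\mathbb E\Pi\preceq I$ and $\operatorname{tr}\mathbb E\Pi=\rho d$,
$$F=\frac1d\operatorname{tr}(S\,\mathbb E\Pi)\ge\rho-\frac1d\sum_i[1-\xi_i]_+\longrightarrow\rho .$$
Thus $F^\star=\rho$, that is, $s\le1/2$.

Now let $s>1$ and $\operatorname{tr}S\le Kd$. As $\det S=1$,
$$\sum_i[-\log\xi_i]_+=\sum_i[\log\xi_i]_+\le Kd .$$
So at most $\rho d/2$ eigenvalues lie below $\eta=e^{-2K/\rho}$. It follows that $F\ge\eta\rho/2$, which contradicts $F\to0$. ∎

**Remark 3.** Independence of the mask entries was used only to get $\Gamma\succeq0$. Theorem 2 therefore holds for all positively associated masks with marginals $\rho$.

We now consider the estimator obtained from (1) with time-invariant coefficients,
$$\hat A_T\in\arg\min_A\ J(L_T(A))+\frac2N\,\Omega(A),\tag{9}$$
under two assumptions.

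**A1.** *Stationarity:* $y[t]$ is zero-mean, stationary and ergodic.

**A2.** *Bounded spectrum:* there are $0<\sigma_-\le\sigma_+$ such that $\sigma_-^2I\preceq\mathbb E[yy^\top]\preceq\sigma_+^2I$ for all $T$.

Both hold for a stationary stable VAR process with i.i.d. zero-mean innovations of nonsingular covariance. White noise is the case $\sigma_-=\sigma_+=1$.

**Lemma 5.** *Under A1 and A2, $f(A)=\lim_T\mathbb EJ(L_T(A))$ exists. Almost surely, minimizers in (9) exist for large $T$ and remain bounded, and their accumulation points minimize $f+2\Omega/N$.*

*Proof.* See Appendix C.

**Theorem 3.** *Let A1 and A2 hold.*

*(a) If the data are white noise and $q\le1/(2P+1)$, then $\hat A_T\to0$ almost surely, for every $N$ and every $\lambda\ge0$.*

*(b) Suppose either that the data are white noise and $q>1/(2P+1)$, or that $q\ge1/(P+1)$. For every $K>0$ there are $N_0$ and $\lambda_0>0$, depending only on $K,\rho,P,\sigma_\pm$, such that for $N\ge N_0$ and $0\le\lambda\le\lambda_0$,*
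$$\liminf_{T\to\infty}\frac1N\|\hat A_T\|_F^2\ge K\qquad\text{almost surely.}$$

*Proof.* (a) Let $A$ minimize $f+2\Omega/N$. Then $f(A)\le f(0)=F^\star$, so $F(L_T(A))\to F^\star$. The norms $\|L_T(A)\|$ are bounded in $T$. Theorem 2(b) therefore gives
$$1+\frac1N\|A\|_F^2=\lim_{T\to\infty}\frac1d\sum_i\xi_i=1 .$$
So $A=0$, and Lemma 5 applies.

(b) In both cases $s>1/2$. By Theorem 2, there is $\gamma>0$ such that $F(L)\ge F^\star+\gamma$ for every admissible $L$ with $\|L\|_F^2\le(1+K)d$. By (2), every $A$ with $\|A\|_F^2\le KN$ then has $f(A)\ge\sigma_-^2(F^\star+\gamma)$.

For the model of Theorem 1,
$$f+\frac2N\Omega\le\sigma_+^2(F^\star+\varepsilon)+2\lambda C_0^2\sqrt P .$$
In both cases $\sigma_+^2F^\star=\sigma_-^2F^\star$. Choosing $\varepsilon$ and then $\lambda_0$ small makes this bound smaller than $\sigma_-^2(F^\star+\gamma)$. Every minimizer of $f+2\Omega/N$ thus has $\|A\|_F^2>KN$, and Lemma 5 completes the proof. ∎

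The failure in (b) also affects prediction. By A2, the one-step mean squared error per node of a model $A$ on fresh, complete data is at least $\sigma_-^2(1+\|A\|_F^2/N)$. The zero predictor has error at most $\sigma_+^2$.

Lemma 3 also settles the case of complete data and a finite fidelity weight.

**Corollary 1.** *Let $\rho=1$, let the data be white noise, and put $\kappa=\nu/N\in(0,\infty)$. Every admissible $L$ satisfies*
$$F_\nu(L):=\frac1d\,\mathbb E\min_x\big(\|Lx\|^2+\kappa\|y-x\|^2\big)\ge\frac{\kappa}{1+\max\{\kappa,P\}} .$$
*The empty topology minimizes $F_\nu$ if $\nu\ge NP$. If $\nu<NP$ and $N>P$, some stable time-invariant model is strictly better for all large $T$.*

*Proof.* Minimizing over $x$ gives $F_\nu=\frac\kappa d\sum_i\xi_i/(\xi_i+\kappa)$, so $F_\nu(I)=\kappa/(1+\kappa)$.

Each term of (7) has logarithmic derivative $(k-jz)/(z(1+z))$, which is nonpositive for $z\ge P$. Thus $D'(z)\le0$ for $z\ge P$, which is equivalent to
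$$\sum_i\frac{\xi_i}{\xi_i+z}\ge\frac d{1+z}.$$
Taking $z=\max\{\kappa,P\}$ proves the bound.

For the last claim, use (4) with $b=1$ on $P+1$ nodes, and zero coefficients elsewhere. On those nodes, $L^{-1}$ has at least $P(T-1)$ singular values of size $R-1$ or more. The upper limit of their cost per entry as $T\to\infty$ is therefore at most $\kappa/(P+1)+(R-1)^{-2}$. This is below $\kappa/(1+\kappa)$ when $\kappa<P$ and $R$ is large. ∎

## V. Conclusions

The best fit of the joint criterion to white noise is given exactly by (3). The criterion invents no edges up to the missing rate $1/(2P+1)$, and on large networks it can explain any data with bounded spectrum from $1/(P+1)$ on. For $P=4$, these rates are about 11% and 20%.

The negative results concern global minimizers, with $N$ large and $\lambda$ small. They give no explicit $N_0$ or $\lambda_0$, and they do not say whether alternating minimization reaches the spurious solutions. The exact thresholds remain open for correlated data, and for finite $\nu$ combined with missing samples.

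## Appendix A: Proof of Lemma 3

We prove a stronger statement by induction on $T$. For a matrix $X$ with $d$ rows, let $X_{\ge t}$ consist of its block rows $t,\dots,T$, and define
$$e(X)=\sum_{t=1}^T\operatorname{rank}X_{\ge t},\qquad Q_{L,X}(a)=\sum_{\mathcal J\subseteq[d]}a^{|\mathcal J|}(1-a)^{d-|\mathcal J|}\operatorname{vol}^2[X,L_{\mathcal J}].$$

*Claim:* $Q_{L,X}$ is a nonnegative combination of terms $a^j(1-a)^k$ with $0\le k\le Pj+e(X)$.

Let $\Pi_X$ project onto the orthogonal complement of the range of $X$. Expansion in principal minors gives
$$Q_{L,X}(a)=\operatorname{vol}^2(X)\,\det\big((1-a)I+aL^\top\Pi_XL\big).\tag{10}$$
The lemma is therefore the case in which $X$ has no columns. For $T=0$, $Q_{L,X}$ is $0$ or $1$, and the claim holds. For $T\ge1$, split off the first instant:
$$L=\begin{bmatrix}I&0\\B&L'\end{bmatrix},\qquad X=\begin{bmatrix}X^1\\X'\end{bmatrix}.$$

*Step 1: change of basis.* Let $O$ be an orthogonal matrix acting only on the first block. Replacing $(L,X)$ by $(OLO^\top,OX)$ preserves admissibility, $e(X)$, and (10). So we may assume that the rows of $X^1$ vanish outside a set $\mathcal S\subseteq[N]$ with
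$$|\mathcal S|=\operatorname{rank}X^1\le\operatorname{rank}X .$$

*Step 2: rows outside $\mathcal S$.* Write $\mathcal J=\mathcal J^1\cup\mathcal J'$, where $\mathcal J^1\subseteq[N]$ and $\mathcal J'$ indexes the later instants. By the Cauchy–Binet formula, $\operatorname{vol}^2[X,L_{\mathcal J}]$ is the sum of the squared minors that use all columns.

A row $i\in[N]\setminus\mathcal S$ is zero if $i\notin\mathcal J^1$. Otherwise its only nonzero entry is a one, in the column $l_i$. A minor that uses this row equals, up to sign, the minor with that row and column deleted. Let $\mathcal K\subseteq\mathcal J^1$ index the columns that survive all such deletions. Then
$$\operatorname{vol}^2[X,L_{\mathcal J}]=\sum_{\mathcal K:\ \mathcal J^1\cap\mathcal S\subseteq\mathcal K\subseteq\mathcal J^1}\operatorname{vol}^2M_{\mathcal K,\mathcal J'},$$
where $M_{\mathcal K,\mathcal J'}$ is $[X,L_{\mathcal K\cup\mathcal J'}]$ without the rows in $[N]\setminus\mathcal S$.

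For fixed $\mathcal K$, the set $\mathcal J^1\setminus\mathcal K$ is an arbitrary subset of $[N]\setminus(\mathcal S\cup\mathcal K)$. The weights $a^{|\mathcal J^1|}(1-a)^{N-|\mathcal J^1|}$ of these choices sum to $a^{|\mathcal K|}(1-a)^{|\mathcal S\setminus\mathcal K|}$.

*Step 3: rows in $\mathcal S$.* Group the minors of $M_{\mathcal K,\mathcal J'}$ by the set $\mathcal I\subseteq\mathcal S$ of first-block rows that they use. Let $Y$ consist of the rows $\mathcal I$ of $[X^1,I_{\mathcal K}]$. These minors vanish unless $Y$ has full row rank.

In that case, let $V$ be an orthonormal basis of $\ker Y$, and complete it to an orthogonal matrix $[V_\perp,V]$. Multiplying the columns that come from $X$ and $\mathcal K$ by this matrix makes each minor block triangular, with first diagonal block $YV_\perp$. The squares of these minors thus sum to
$$\det(YY^\top)\operatorname{vol}^2[X^{\mathcal I,\mathcal K},L'_{\mathcal J'}],\qquad X^{\mathcal I,\mathcal K}=[X',B_{\mathcal K}]\,V .$$
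Neither $Y$ nor $V$ depends on $\mathcal J'$ or $a$. Summing over $\mathcal J'$ gives
$$Q_{L,X}(a)=\sum_{\mathcal K,\mathcal I}\det(YY^\top)\,a^{|\mathcal K|}(1-a)^{|\mathcal S\setminus\mathcal K|}\,Q_{L',X^{\mathcal I,\mathcal K}}(a).\tag{11}$$

*Step 4: exponents.* Only the first $P$ block rows of $B$ can be nonzero. By subadditivity of rank,
$$e(X^{\mathcal I,\mathcal K})\le e(X')+e(B_{\mathcal K})\le e(X)-\operatorname{rank}X+P|\mathcal K| .$$
By induction, the last factor in (11) is a nonnegative combination of terms $a^{j'}(1-a)^{k'}$ with $k'\le Pj'+e(X^{\mathcal I,\mathcal K})$. Each produces a term of $Q_{L,X}$ with $j=j'+|\mathcal K|$ and
$$k\le k'+|\mathcal S|\le Pj+e(X).\qquad∎$$

## Appendix B: Proof of Lemma 4

Let $\varphi(z)=\sqrt{[z(c-z)]_+}$. The Stieltjes transform of the semicircle law gives
$$\int_0^c\frac{\varphi(z)}{\xi+z}\,dz=\pi\Big(\frac c2-\chi(\xi)\Big),\qquad\xi\ge0.\tag{12}$$
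With $D$ as in (7), integration by parts then yields
$$\pi d\,\Delta=-\int_0^c\varphi\,(\log D)'\,dz=\int_0^c\varphi'\log D\,dz .\tag{13}$$

*Step 1: comparison with a convex function.* Put $g(z)=z^P/(1+z)^{P+1}$ and $u(z)=z/(1+z)$. Then (7) reads $D=\sum c_{jk}\,g^ju^{k-Pj}$. Define
$$\Psi(\ell)=\log\sum_{k\le Pj}c_{jk}\,u(c/2)^{k-Pj}e^{j\ell}.$$
This function is convex and nondecreasing. Setting $a=0$ in Lemma 3 shows that $c_{00}=1$, so $\Psi(\log g(z))$ is smooth on $[0,\infty)$.

The function $u$ is increasing and $k-Pj\le0$. Hence $\log D-\Psi(\log g)$ is nonnegative for $z\le c/2$ and nonpositive for $z\ge c/2$. The derivative $\varphi'$ has the same sign pattern. A second integration by parts turns (13) into
$$\pi d\,\Delta=I_1-\int_0^\infty\varphi\,\Psi'(\log g)\,(\log g)'\,dz,\tag{14}$$
where
$$I_1=\int_0^c|\varphi'|\,\big|\log D-\Psi(\log g)\big|\,dz .$$

*Step 2: pairing the two branches of $g$.* The function $g$ increases on $(0,P)$ and decreases on $(P,\infty)$. Let $z_\theta=\theta+\theta^2+\dots+\theta^P$. Then
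$$z_{1/\theta}=\theta^{-P-1}z_\theta,\qquad 1+z_{1/\theta}=\theta^{-P}(1+z_\theta),$$
so $g(z_{1/\theta})=g(z_\theta)$. As $\theta$ ranges over $(0,1)$, the points $z_\theta$ and $z_{1/\theta}$ cover the two branches. Put
$$\ell(\theta)=\log g(z_\theta),\qquad\delta(\theta)=\varphi(z_{1/\theta})-\varphi(z_\theta).$$
Then $\ell'>0$ on $(0,1)$, and (14) becomes
$$\pi d\,\Delta=I_1+\int_0^1\Psi'(\ell(\theta))\,\delta(\theta)\,\ell'(\theta)\,d\theta .$$

Since $0<z_\theta<c$ and
$$z_{1/\theta}(c-z_{1/\theta})-z_\theta(c-z_\theta)=(z_{1/\theta}-z_\theta)(c-z_\theta-z_{1/\theta}),$$
$\delta$ has the sign of $c-\sum_{p=1}^P(\theta^p+\theta^{-p})$. The sum decreases strictly from $\infty$ to $2P<c$. So there is $\theta_0\in(0,1)$, independent of $L$, with $\delta<0$ on $(0,\theta_0)$ and $\delta>0$ on $(\theta_0,1)$.

Furthermore, (12) with $\xi=0$ and $\xi=1$ gives
$$\int_0^1\delta\,\ell'\,d\theta=\int_0^c\varphi(z)\Big(\frac{P+1}{1+z}-\frac Pz\Big)dz=\frac\pi2(\omega-1)(\omega-2P-1).$$
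Let $\psi_0=\Psi'(\ell(\theta_0))\ge0$. By convexity, $(\Psi'(\ell)-\psi_0)\,\delta\ge0$. Therefore
$$\pi d\,\Delta=I_1+I_2+\frac\pi2\psi_0(\omega-1)(\omega-2P-1),\tag{15}$$
where
$$I_2=\int_0^1|\Psi'(\ell)-\psi_0|\,|\delta|\,\ell'\,d\theta .$$
All three terms in (15) are nonnegative, so $\Delta\ge0$.

*Step 3: near equality.* Let $\Delta\to0$ with $\frac1d\sum_i\xi_i$ bounded. The empirical distributions are tight, so it suffices to identify a subsequential limit $\zeta$. Along that subsequence, the bound on the means gives
$$\frac1d\log D(z)\to h(z)=\int\log\frac{\xi+z}{1+z}\,d\zeta(\xi),$$
boundedly on compact subsets of $(0,\infty)$. By (15), $I_1/d\to0$ and $I_2/d\to0$.

Fix a nondegenerate compact interval in $(0,\theta_0)$, and let $\mathcal Z$ be its image under $\theta\mapsto z_\theta$. On these intervals $|\delta|$ and $\varphi'$ are bounded away from zero, the latter because $P<c/2$.

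From $I_2/d\to0$, the uniform distance on $\mathcal Z$ between $\Psi(\log g)/d$ and $\operatorname{span}\{1,\log g\}$ tends to zero. From $I_1/d\to0$, the $L^1(\mathcal Z)$ distance between $(\log D)/d$ and this span also tends to zero. Thus $h=\alpha_0+\alpha_1\log g$ on $\mathcal Z$ for some constants $\alpha_0,\alpha_1$. By analyticity, this holds on $(0,\infty)$.

As $z\to\infty$, $h\to0$ and $\log g\to-\infty$, so $h\equiv0$. Differentiating gives $\int(\xi+z)^{-1}d\zeta=(1+z)^{-1}$ for all $z>0$. Hence $\zeta$ is the point mass at $1$. ∎

## Appendix C: Proof of Lemma 5

Extend the data and the masks to $t\in\mathbb Z$. The pair is stationary and ergodic, since the masks are i.i.d. and independent of the data.

Call $\tau$ a *renewal* if the instants $\tau-P+1,\dots,\tau$ are fully observed. The residuals up to $\tau$ and those after $\tau$ share no unknown. The imputation therefore splits into finite LS problems between consecutive renewals. Each has full column rank, because $L$ is unit triangular.

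Let $r_t(A)$ be the squared norm of the resulting residual at time $t$. This is a stationary ergodic sequence of continuous functions of $A$. Let $(\tau,\tau']$ be the renewal interval containing $t$, and put
$$V_t=\sum_{\tau-P<t'\le\tau'}\|y[t']\|^2 .$$
The interval lengths have geometric tails and are independent of $y$, so $\mathbb EV_t<\infty$. Comparison with zero filling bounds the total residual over $(\tau,\tau']$ by a constant times $V_t$, uniformly for $A$ in a compact set.

A stationary ergodic sequence of continuous functions on a compact set, with integrable supremum norm, obeys the strong law uniformly [17]. Hence, almost surely,
$$\frac1d\sum_{t\in[T]}r_t(A)\to f(A):=\frac1N\,\mathbb Er_0(A)$$
uniformly on compact sets, and $f$ is continuous.

The sum differs from $d\,J(L_T(A))$ only through the intervals at the two ends. On compact sets this difference is $O(V_1+\dots+V_P+V_T)$, which is $o(T)$ almost surely and in mean. Thus $J(L_T(\cdot))\to f$ locally uniformly almost surely, and $\mathbb EJ(L_T(A))\to f(A)$.

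It remains to confine the minimizers to a compact set. Keeping only the instants $t>P$ for which $t-P,\dots,t$ are fully observed gives
$$J(L_T(A))\ge\frac1N\operatorname{tr}\big([I,-A]\,\hat C_T\,[I,-A]^\top\big).$$
Here $\hat C_T$ is $1/T$ times the sum, over those instants, of the outer products of the stacked vectors $(y[t],\dots,y[t-P])$. By the ergodic theorem and A2, $\hat C_T$ converges almost surely to a matrix $\succeq\rho^{N(P+1)}\sigma_-^2I$.

So for large $T$, the continuous objective in (9) is at least a fixed positive multiple of $\|A\|_F^2$, while its value at $A=0$ stays bounded. Minimizers therefore exist and remain bounded. By locally uniform convergence, their accumulation points minimize $f+2\Omega/N$. ∎
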